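# Block Schwarz preconditioners for elliptic GLT sequences: number and distribution of the outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rifqui, Ratnani and Serra-Capizzano computed the generalized locally Toeplitz (GLT) symbol of Schwarz preconditioners with a fixed number of subdomains. For small overlap, their theorem implies that the preconditioned matrices, of size $d_n$, have $o(d_n)$ outlying singular values. We replace this bound by an asymptotic formula for the outlying eigenvalues. We consider positive definite multilevel block sequences with continuous coefficients, polynomially decaying entries and an ellipticity bound. The subdomains are boxes whose sides tend to infinity and whose overlap has a fixed number of layers; their number and ordering are arbitrary. For the additive and multiplicative methods and their restricted versions, the counting measure of the outliers, divided by the size of the interface, converges to a measure given by an explicit interface symbol. In a borderline case, that of one-level Toeplitz matrices with a zero of order in $(0,2)$ and subdomains of comparable lengths, we obtain an explicit logarithmic law instead.

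## 1 Introduction

The discretization of an elliptic problem in $d$ dimensions produces a sequence of multilevel matrices $A_n$ of increasing size $d_n$. Schwarz methods precondition these matrices by solving on overlapping subdomains. The local solutions are combined additively (BAS) or multiplicatively (BMS), possibly with a restricted prolongation (BRAS, BRMS). GLT theory [5] describes the asymptotic spectrum of $\{A_n\}_n$ through a symbol $\kappa(x,\theta)$.

Rifqui, Ratnani and Serra-Capizzano [1, Theorems 4.1–4.4] considered a one-level GLT sequence with an a.e. invertible symbol $\kappa$ and a fixed number of subdomains. They proved that the BMS, BRAS and BRMS preconditioners $P_n$ have symbol $\kappa$, and that the BAS symbol is $\kappa$ divided by the overlap multiplicity. The case without overlap is due to Garoni and Serra-Capizzano [3], and the multilevel BAS and BMS preconditioners are treated in [4]. When the symbol is preserved, the sequel [2] deduces $\{P_n^{-1}A_n\}_n\sim_{\rm GLT}1$. This gives clustering at 1 of the singular values and, for positive definite matrices and preconditioners, of the eigenvalues.

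If the overlap has a fixed number of layers, as in the experiments of [1], these results give the same answer for every method, overlap and matrix: there are $o(d_n)$ outliers. Their number and behavior are named as a further difficulty in [2, Section 3]. Finer information is classical for separable problems on strips, where Fourier analysis gives a convergence factor for each frequency [6, 7]. Separation of variables is not available for general coefficients and decompositions.

### Main Contributions

We work with the *elliptic* GLT sequences of Definition 3.1, which include both examples of [1]. The subdomains are boxes with sides tending to infinity and a fixed overlap. Their number may grow with $n$, and cross points are allowed. Let $|\Gamma_n|$ be the number of grid edges crossing the interface.

- **Interface law (Theorem 4.2).** For all four methods, the counting measure of the outlying eigenvalues, divided by $|\Gamma_n|$, has an explicit real limit whenever the interfaces have a limiting distribution. For $d=1$ we require slightly faster decay of the entries. The formula shows the effect of the method, of the overlap and of the coefficients.
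- **Logarithmic law (Theorem 4.3).** The borderline decay for $d=1$ occurs for Toeplitz symbols with a single zero of order $2m\in(0,2)$, such as the symbol $|\theta|$ of [1]. With subdomains of length about $H_n$, the scale is then $|\Gamma_n|\log H_n$, and the limit is described by $\sin(\pi m)/\cosh(\pi\xi)$.
- **Eigenvalues of the preconditioners (Theorem 4.4).** Whenever $P_n$ exists, it has symbol $\kappa$. It also has *eigenvalue* distribution $\kappa$, although it is generally not Hermitian. For BRMS this last statement requires a bounded number of subdomains.

Our hypotheses on $A_n$ are stronger than those of [1, 4]. Some strengthening is necessary, because the bound $o(d_n)$ is optimal in the full GLT class (Remark 4.5).

Several ingredients are known. The enlarged system of Section 2 follows Griebel and Oswald [8]. The description of two-subdomain spectra by angles between subspaces goes back to [9], and the eigenvalue $-1$ that separates BAS from BRAS is discussed in [10]. The link between such angles and Hankel operators comes from prediction theory [11]. Surface terms in Szegő asymptotics, the logarithmic law for truncated Hilbert matrices, and the passage from determinants to eigenvalues by potential theory are found in the work of Widom [12, 13, 14]. The step that makes these tools apply here is a weighting by the distance to the interface. It turns each Schwarz method into a uniformly bounded matrix pencil, even when $A_n$ is ill-conditioned.

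### Organization of the Work

Section 2 introduces the methods. Section 3 defines the class of sequences and the interface symbol, and collects the tools. Section 4 contains the theorems and their proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Iterative methods with block Schwarz preconditioners

Let $\Lambda_n=\{1,\dots,n\}^d$ and $d_n=sn^d$. Let $A_n=[(A_n)_{jk}]_{j,k\in\Lambda_n}$ be Hermitian positive definite, with $s\times s$ entries. Distances in $\mathbb Z^d$ are taken in the maximum norm.

Partition $\Lambda_n$ into $\nu=\nu_n\ge2$ boxes $Q_1,\dots,Q_\nu$, numbered in any order. We always assume that the shortest side $H_n$ of these boxes tends to infinity. Fix integers $\omega',\omega''\ge0$ and set
$$\Omega_i=\big(Q_i+\{-\omega',\dots,\omega''\}^d\big)\cap\Lambda_n,\qquad \omega=\omega'+\omega''.$$
Neighboring subdomains thus share $\omega$ layers. The **interface** is
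$$\Gamma_n=\{(p,l):\ p\text{ and }p+e_l\text{ belong to different boxes}\}.$$
It satisfies $|\Gamma_n|\le dn^d/H_n=o(d_n)$. Let $\gamma_n$ be the uniform probability measure on the points $(p/n,l)$, $(p,l)\in\Gamma_n$, of the compact set $[0,1]^d\times\{1,\dots,d\}$.

Let $R_i$ be the restriction to $\Omega_i$, and let $\widetilde R_i$ be obtained from it by zeroing the rows outside $Q_i$. Put $A_i=R_iA_nR_i^T$. Let $X_i=R_i^T$ for BAS and BMS, and $X_i=\widetilde R_i^T$ for BRAS and BRMS. The **iteration operators** of the additive and the multiplicative methods are, respectively,
$$T_{\star,n}=I-\sum_{i=1}^\nu X_iA_i^{-1}R_iA_n,\qquad T_{\star,n}=\prod_{i=\nu}^1\big(I-X_iA_i^{-1}R_iA_n\big).$$
Set $M_{\star,n}=(I-T_{\star,n})A_n^{-1}$. The **preconditioner** is $P_{\star,n}=M_{\star,n}^{-1}$, when this inverse exists. Outliers of the preconditioned matrix $I-T_{\star,n}$ correspond to eigenvalues of $T_{\star,n}$ away from 0. For $\omega=0$ we recover block Jacobi and block Gauss–Seidel.

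We use the enlarged index set $E=\{(i,j):j\in\Omega_i\}$. The space $\ell^2(E)$ of $\mathbb C^s$-valued vectors has dimension $\hat d_n$ and canonical basis $(e_q)$. An index $q$ belonging to $(i,j)$ is said to *lie over* $j$. Define
$$R=\begin{bmatrix}R_1\\ \vdots\\ R_\nu\end{bmatrix},\qquad X=[X_1\ \cdots\ X_\nu],\qquad \mathcal A=\bigoplus_iA_i,\qquad U=RX-I,\qquad B=RA_n-\mathcal AR.$$
The entry $B_{(i,j),k}$ equals $(A_n)_{jk}$ if $k\notin\Omega_i$, and is zero otherwise. In particular, the $\nu$ diagonal blocks of $BX$ vanish.

For a $\nu\times\nu$ block matrix $Z$ and $w\in\mathbb C$ we use the following notation.

- For the additive methods, $Z[w]=wZ$, $\mathcal L=0$ and $w_\star=w^2$.
- For the multiplicative methods, $Z[w]$ is obtained by multiplying the blocks $Z_{ii'}$ with $i\le i'$ by $w$. The matrix $\mathcal L$ is the strictly lower block triangular part of $RA_nX$, and $w_\star=w$.

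**Lemma 2.1.** *We have $M_{\star,n}=X(\mathcal A+\mathcal L)^{-1}R$ and*
$$\det\big(I+U[w]+\mathcal A^{-1}(BX)[w]\big)=(1-w)^{\hat d_n-d_n}\det(I-wT_{\star,n}).\tag{1}$$

*Proof.* Put $Y=\mathcal A^{-1}RA_n$ and $L=\mathcal A^{-1}\mathcal L$. We have $T_{\star,n}v=v-Xu$, where the vector $u$ of local corrections solves $(I+L)u=Yv$. Hence $I-T_{\star,n}=X(I+L)^{-1}Y$, which gives the first claim.

Since $YX-I=U+\mathcal A^{-1}BX$, the matrix on the left of (1) is $(1-w)(I+L)+wYX$. Now use $\det(I+L)=1$ and Sylvester's determinant identity. ∎

## 3 Overview of GLT sequences and of the analytic tools

**GLT sequences.** We write $\{A_n\}_n\sim_\lambda\kappa$ if, for every $F\in C_c(\mathbb C)$, the mean of $F$ over the eigenvalues of $A_n$ tends to the mean of $s^{-1}\sum_iF(\lambda_i(\kappa))$ over $[0,1]^d\times[-\pi,\pi]^d$. Let $T_n(f)=[f_{j-k}]$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. We use these facts from [5].

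- A Hermitian GLT sequence with symbol $\kappa$ satisfies $\{A_n\}_n\sim_\lambda\kappa$.
- Perturbations of rank $o(d_n)$, or with $\|\cdot\|_2^2=o(d_n)$, preserve the GLT symbol.
- GLT sequences form an algebra that contains the Toeplitz and diagonal sampling sequences and is closed under approximating classes of sequences.

Below, $c$ and $C$ denote positive constants independent of $n$.

**Definition 3.1.** A Hermitian sequence $\{A_n\}_n$ is **elliptic** if the following hold for some real $m>0$ and $\beta\ge d+2m$.

- **(A1)** $\|(A_n)_{jk}\|\le C(1+|j-k|)^{-\beta}$.
- **(A2)** There are continuous functions $a_k:[0,1]^d\to\mathbb C^{s\times s}$ such that $(A_n)_{p+k,p}\to a_k(x)$ whenever, along a subsequence, $p/n\to x$ and $\operatorname{dist}(p,\mathbb Z^d\setminus\Lambda_n)\to\infty$. We put $\kappa(x,\theta)=\sum_ka_k(x)e^{\mathrm ik\cdot\theta}$.
- **(A3)** There is a continuous Hermitian function $g(\theta)\ge c|\theta|^{2m}I_s$ such that $A_n\ge cT_n(g)$ and $cg\le\kappa(x,\cdot)\le Cg$ for all $x$.

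By (A1) and (A2), the matrices $A_{n,r}=\sum_{|k|\le r}T_n(e^{\mathrm ik\cdot\theta}I_s)\operatorname{diag}_p a_k(p/n)$ satisfy $\lim_r\limsup_n\|A_n-A_{n,r}\|_2^2/d_n=0$. Hence $\{A_n\}_n\sim_{\rm GLT}\kappa$. Bounded banded matrices satisfy (A1) for every $\beta$.

**Definition 3.2 (interface symbol).** Let $f:[-\pi,\pi]\to\mathbb C^{s\times s}$ be continuous and positive definite a.e. Complete the finitely supported sequences on $\mathbb Z$ with respect to $\langle u,v\rangle_f=\sum u_t^*f_{t-t'}v_{t'}$. Let $\mathcal V_\pm$ be the closed subspaces generated by the sequences supported in
$$I_-=\{t\le\omega''\},\qquad I_+=\{t>-\omega'\}.$$
Let $\mathcal O$ be the space, of dimension $\omega s$, of sequences supported in $I_-\cap I_+$. Let $\Theta$ be the orthogonal projection from $\mathcal V_+\ominus\mathcal O$ to $\mathcal V_-\ominus\mathcal O$, and let $1\ge\rho_1(f)\ge\rho_2(f)\ge\dots$ be its singular values, defined by the max–min formula.

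For a direction $l$, let $\theta'$ collect the variables other than $\theta_l$. The **interface symbol** is
$$\rho_k(x,l,\theta')=\rho_k\big(\theta_l\mapsto\kappa(x,\theta)\big),\qquad k\ge1.$$

The number $\rho_k(f)$ is the increasing limit of the numbers obtained by truncating $I_\pm$, and these depend continuously on $f$. So the interface symbol is a Borel function. We write $d\theta'$ for normalized Lebesgue measure on $[-\pi,\pi]^{d-1}$; for $d=1$ this integration is absent.

The next three lemmas are standard in nature. The first is a Hardy inequality.

**Lemma 3.3.** *If $u$ is finitely supported in $\{j_l\ge1\}$ and $\hat u=\sum u_je^{\mathrm ij\cdot\theta}$, then*
$$\sum_jj_l^{-2m}\|u_j\|^2\le C\int_{[-\pi,\pi]^d}|\theta|^{2m}\|\hat u\|^2.$$

*Proof.* By summing over lines we may take $d=s=1$. Let $v_k$ be the Taylor coefficients of $(1-z)^m\sum u_tz^t$. Then
$$t^{-m}|u_t|\le C\sum_{k=1}^tt^{-m}(t-k+1)^{m-1}|v_k|.$$
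This kernel is bounded on $\ell^2$ by Schur's test with the weight $k^{-1/2}$. Parseval's identity concludes the proof. ∎

**Lemma 3.4.** *Let $\Sigma\subsetneq\mathbb R$ be closed. Let $v_n$ and $v$ be subharmonic on $\mathbb C$, with the $v_n$ locally uniformly bounded above and $v$ harmonic off $\Sigma$. Suppose that $\limsup v_n\le v$ off $\Sigma$, and that $v_n(z_0)\to v(z_0)$ for some $z_0\notin\Sigma$. Then $\Delta v_n\to\Delta v$ vaguely.*

*Proof.* By [15, Theorem 4.1.9], every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Along it, $\limsup v_n\le u$ everywhere, with equality a.e. Thus $u\le v$ a.e., hence everywhere, and $u(z_0)\ge v(z_0)$. The maximum principle on the connected set $\mathbb C\setminus\Sigma$ gives $u=v$ there. Therefore $v_n\to v$ in $L^1_{\rm loc}$. ∎

For a bounded operator $K$, put $S=K+K^*+K^*K$, so that $I+S=(I+K)^*(I+K)$. Let $\eta(t)=t-\log(1+t)\in[0,\infty]$ for $t\ge-1$, and define
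$$\ell_q(K)=\tfrac12\langle e_q,\log(I+S)e_q\rangle=\operatorname{Re}K_{qq}+\tfrac12\|Ke_q\|^2-\tfrac12\langle e_q,\eta(S)e_q\rangle.\tag{2}$$
In finite dimension, $\sum_q\ell_q(K)=\log|\det(I+K)|$. For a Hilbert–Schmidt operator $K$, let $\det_2(I+K)=\prod(1+\lambda)e^{-\lambda}$, the product being over the eigenvalues of $K$.

**Lemma 3.5.**

*(a) If $K_n\to K$ and $K_n^*\to K^*$ strongly, then $\liminf\langle y,\eta(S_n)y\rangle\ge\langle y,\eta(S)y\rangle$ for every $y$. In particular, $\limsup\ell_q(K_n)\le\ell_q(K)$.*

*(b) If $K$ is Hilbert–Schmidt and has finitely many nonzero diagonal entries, then $\sum_q\ell_q(K)=\operatorname{Re}\sum_qK_{qq}+\log|\det_2(I+K)|$.*

*Proof.* In (a), $S_n\to S$ strongly, and $\eta$ is an increasing limit of continuous functions. For (b), the product rule for $\det_2$ [16, Chapter 9] gives
$$e^{-\operatorname{tr}\eta(S)}={\det}_2(I+S)=|{\det}_2(I+K)|^2e^{-\|K\|_2^2}.$$
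Insert this into the sum of (2) over $q$. ∎

## 4 Elliptic multilevel GLT sequences

### 4.1 Weighting by the distance to the interface

Let $\{A_n\}_n$ be elliptic. For $j\in Q_i$, put $\delta_j=\operatorname{dist}(j,\Lambda_n\setminus Q_i)\ge1$. We need three geometric facts.

- **(G1)** If $\delta_j=t$, then $j=p+te_l$ or $j=p+(1-t)e_l$ for some $(p,l)\in\Gamma_n$. So at most $2|\Gamma_n|$ points have $\delta_j=t$.
- **(G2)** If $j\in\Omega_i$, then $\operatorname{dist}(j,\mathbb Z^d\setminus\Omega_i)\le\delta_j+\omega$.
- **(G3)** If $j\in\Omega_i$, $k\in\Omega_{i'}$ and $i\ne i'$, then $\max(\delta_j,\delta_k)\le|j-k|+\omega$.

The first two hold because the distance to the complement of a box is attained in a coordinate direction. The third is clear if $j$ and $k$ lie in different boxes. Otherwise, one of the two points is within distance $\omega$ of another box, and it follows again.

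Every point lies in at most $(\omega+1)^d$ subdomains. The matrix $U$ only connects indices over the same point $j$, and only when $j$ lies in at least two subdomains, which forces $\delta_j\le\omega$. Hence
$$\|U\|\le C,\qquad \operatorname{rank}U\le C|\Gamma_n|,\qquad \hat d_n-d_n\le C|\Gamma_n|.\tag{3}$$

Let $W$ be multiplication by $\delta_j^{-m}$; it commutes with $U$. Define
$$G_n=W\mathcal A^{-1}W,\qquad V_n=W^{-1}BXW^{-1},\qquad K_n=U[w]+G_nV_n[w].$$
Conjugating the matrix in (1) by $W$ gives
$$\log|\det(I-wT_{\star,n})|=\sum_q\ell_q(K_n)-(\hat d_n-d_n)\log|1-w|\qquad(w\neq1).\tag{4}$$

**Lemma 4.1.** *Let $\tau=2\beta-4m-d$. Locally uniformly in $w$,*
$$W^2\le C\mathcal A,\qquad \|G_n\|+\|V_n[w]\|\le C,$$
*and, for $q$ over $j$,*
$$\|V_ne_q\|^2\le C\delta_j^{-\tau},\qquad \ell_q(K_n)\le C\delta_j^{-\tau}.$$

*Proof.* Apply Lemma 3.3 at the $2d$ faces of each $\Omega_i$, and use (G2) and (A3). This gives $W^2\le C\mathcal A$, that is, $\|G_n\|\le C$.

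The diagonal blocks of $V_n$ vanish. By (A1) and (G3), an entry of $V_n$ or $V_n[w]$ over $(j,k)$ is therefore bounded by
$$C\,\delta_j^m\delta_k^m(1+|j-k|)^{-\beta}\ \mathbf 1\{\max(\delta_j,\delta_k)\le|j-k|+\omega\}.\tag{5}$$
The absolute sum of a row or column over $j$ is then at most
$$C\delta_j^m\sum_{|k|+\omega\ge\delta_j}(1+|k|)^{m-\beta}\le C\delta_j^{2m+d-\beta}\le C.$$
This bounds the norm. Summing squares in the same way gives $\|V_ne_q\|^2\le C\delta_j^{-\tau}$.

Finally, $G_nV_n[w]$ has zero diagonal, and $U[w]e_q=0$ when $\delta_j>\omega$. The last bound follows from (2). ∎

### 4.2 The interface law

A **test function** is a bounded continuous function $F:\mathbb C\to\mathbb C$ that vanishes near 0. Define
$$F_\star(\rho)=\begin{cases}F(\rho)+F(-\rho),&\star\in\{\rm BAS,BRAS\},\\ F(\rho^2),&\star\in\{\rm BMS,BRMS\},\end{cases}\qquad b_\star=\begin{cases}\omega s,&\star={\rm BAS},\\0,&\text{otherwise.}\end{cases}$$

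**Theorem 4.2.** *Let $\{A_n\}_n$ be elliptic, with $\beta>1+2m$ if $d=1$. Let the subdomains be as in Section 2, and suppose that $\gamma_n\to\gamma$ weakly. Then, for each of the four methods and every test function $F$,*
$$\lim_{n\to\infty}\frac1{|\Gamma_n|}\sum_{j=1}^{d_n}F\big(\lambda_j(T_{\star,n})\big)=b_\star F(-1)+\iint\sum_{k\ge1}F_\star\big(\rho_k(x,l,\theta')\big)\,d\theta'\,d\gamma(x,l),$$
*and the right-hand side is finite.*

Convergence of $\gamma_n$ always holds along a subsequence. In the proof we only bound the determinant from above. Lemma 3.4 supplies the matching lower bound, because the determinant equals 1 at $w=0$.

*Proof.* The hypotheses give $\tau>1$. Put $\Sigma=\mathbb R\setminus(-1,1)$ and fix $w\notin\Sigma$.

**Step 1: the half-space model.** Fix $x$, $l$ and an ordering of the labels $-$ and $+$. On $\mathbb Z^d$ take
$$A=[a_{j-k}(x)],\qquad Q_-=\{j_l\le0\},\quad Q_+=\{j_l\ge1\},\qquad \Omega_\pm=\{j_l\in I_\pm\},\qquad \delta_j=\max(j_l,1-j_l).$$
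Define $E,\mathcal A,X,B,W,U,V$ by the same formulas as before. The bounds on $V$ in Lemma 4.1 remain valid, uniformly in $x$.

Let $\mathcal V=\mathcal V_-\oplus\mathcal V_+$ be the completion of the finitely supported vectors on $E$ in the norm $\|u\|_{\mathcal V}^2=\langle u,\mathcal Au\rangle$. By Lemma 3.3 and (A3), $W$ extends to a block diagonal operator $\iota:\mathcal V\to\ell^2(E)$ with $\|\iota\|\le C$. Set
$$G=\iota\iota^*,\qquad K=U[w]+GV[w].$$
With the supremum taken over finitely supported $\phi$, we have
$$\langle y,Gy\rangle=\sup_\phi\big(2\operatorname{Re}\langle y,W\phi\rangle-\langle\phi,\mathcal A\phi\rangle\big)=\sup_{\varepsilon>0}\,\langle y,W(\mathcal A+\varepsilon)^{-1}Wy\rangle.\tag{6}$$

**Step 2: convergence to the model.** Let $r_n=\lfloor\sqrt{H_n}\rfloor$. Call $(p,l)\in\Gamma_n$ *regular* if the cube $\{|j-p|\le3r_n\}$ is covered by the two boxes containing $p$ and $p+e_l$.

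Take, along a subsequence, regular pairs $(p_n,l)$ with $p_n/n\to x$ and with the two boxes in a fixed order. Translate $p_n$ to the origin and label these boxes $-$ and $+$. Extend all operators by zero to the index set $(\{-,+\}\cup\mathbb N)\times\mathbb Z^d$. We claim that
$$K_n\to K,\qquad K_n^*\to K^*\qquad\text{strongly.}\tag{7}$$

All factors are uniformly bounded, so it suffices to test each of them on finitely supported vectors. On any bounded set, the subdomains, the weights and $U$ eventually coincide with those of the model. The entries of $V_n[w]$ converge by (A2). By (5), each fixed row and column has uniformly small tails in $\ell^2$. It remains to treat the Hermitian operators $G_n$.

Let $y$ be finitely supported in $\Omega_+$; the other side is treated in the same way. Let $u_n$ solve the local problem of $A_n$ on the subdomain $+$ with right-hand side $Wy$. This subdomain is contained in the half-space $\Omega_+$, so $u_n\in\mathcal V_+$. By (A3),
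$$\|u_n\|_{\mathcal V}^2\le C\,u_n^*A_nu_n=C\langle y,G_ny\rangle\le C.$$
Let $\phi$ be finitely supported in $\Omega_+$. For large $n$ we have $\phi^*A_nu_n=\langle\iota\phi,y\rangle$. Moreover, with the model weights,
$$|\phi^*(A_n-A)u_n|\le\|W^{-1}(A_n-A)\phi\|\,\|\iota u_n\|\to0$$
by (A1), (A2) and dominated convergence. Hence $u_n$ converges weakly in $\mathcal V_+$ to $u=\iota^*y$.

It follows that $u_n^*A_nu_n=\langle\iota u_n,y\rangle\to\|u\|_{\mathcal V}^2$, and therefore
$$(u_n-\phi)^*A_n(u_n-\phi)\to\|u-\phi\|_{\mathcal V}^2.$$
The first inequality of Lemma 4.1 now gives $\limsup\|G_ny-\iota\phi\|\le C\|u-\phi\|_{\mathcal V}$. Letting $\phi\to u$ yields $G_ny\to Gy$, which proves (7).

**Step 3: computation in the model.** We show that, for either ordering, the sum of $\ell_q(K)$ over the indices lying over the line $\mathbb Ze_l$ equals
$$\Phi(x,l):=\omega s\log|1-w|+b_\star\log|1+w|+\int\sum_k\log\big|1-w_\star\rho_k(x,l,\theta')^2\big|\,d\theta'.\tag{8}$$

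The Fourier transform in the tangential variables decomposes $\mathcal A,W,U,V$ into the operators of the one-dimensional model with symbol $f(\theta_l)=\kappa(x,\theta)\ge c|\theta_l|^{2m}I_s$. By (6) and monotone convergence, it decomposes $G$ in the same way. With $q$ running over the line,
$$\ell_q(K)=\int\ell_q(K(\theta'))\,d\theta',\qquad \int\|V(\theta')\|_2^2\,d\theta'=\sum_q\|Ve_q\|^2\le C.\tag{9}$$
By (2) and Tonelli's theorem, the sum over $q$ can be exchanged with the integral. We therefore fix $\theta'$ with $\|V(\theta')\|_2<\infty$ and omit it from the notation. The spaces $\mathcal V_\pm$ are now those of Definition 3.2. Let $\Pi_\pm$ be the orthogonal projections onto them.

The matrix $U$ now has finitely many nonzero entries. Thus
$$\Psi=W^{-1}U+\iota^*V:\ \ell^2(E)\to\mathcal V$$
is Hilbert–Schmidt, and $K=\iota\Psi[w]$. Put $\mathcal Z=\Psi\iota$. The operators $K$ and $\mathcal Z[w]$ have the same nonzero eigenvalues, with multiplicity.

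Let $u$ be finitely supported and $v=Xu$. For $\phi$ finitely supported in $I_\pm$,
$$\langle\phi,(\iota^*V\iota u)_\pm\rangle_f=\langle\phi,(Bv)_\pm\rangle=\langle\phi,\,v-v|_{I_\pm}\rangle_f.$$
Since $(Uu)_\pm=v|_{I_\pm}-u_\pm$, we obtain
$$(\mathcal Zu)_\pm=\Pi_\pm Xu-u_\pm.$$
For all four methods, $Xu-u_--u_+\in\mathcal O$. Consequently, every block of $\mathcal Z$ preserves $\mathcal O$. The restriction of $\mathcal Z$ to $\mathcal O\oplus\mathcal O$ is $U$, and its compression to the orthogonal complement is
$$\begin{bmatrix}0&\Theta\\ \Theta^*&0\end{bmatrix}.$$
The corresponding compression of $\mathcal Z[w]$ has eigenvalues $\pm\sqrt{w_\star}\,\rho_k$. The diagonal of $K$ is that of $U[w]$. So Lemma 3.5(b) gives
$$\sum_q\ell_q(K)=\log|\det(I+U[w])|+\sum_k\log|1-w_\star\rho_k^2|.$$

On $\mathcal O\oplus\mathcal O$, the matrix $U$ is a direct sum of $\omega s$ matrices of order 2. These are $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ for BAS and BMS. For BRAS and BRMS they are triangular, with diagonal entries $0$ and $-1$. Hence $\det(I+U[w])=(1-w)^{\omega s}(1+w)^{b_\star}$, and (8) follows.

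We also have $\sum_k\rho_k^2\le\|\mathcal Z\|_2^2\le C(1+\|V(\theta')\|_2^2)$. By (9),
$$\sup_{x,l}\int\sum_k\rho_k(x,l,\theta')^2\,d\theta'<\infty.\tag{10}$$
This proves the finiteness claim.

**Step 4: summation along the interface.** For large $n$, a pair $(p,l)$ can be irregular only if $p$ or $p+e_l$ is within $3r_n$ of the rim of the corresponding face of its box. The proportion of irregular pairs is therefore $O(r_n/H_n)=o(1)$.

To each regular pair attach the segment $\{p+te_l:-r_n<t\le r_n\}$. These segments are disjoint, and on them $\delta_{p+te_l}=\max(t,1-t)$. Let $\Phi_n(p,l)$ be the sum of $\ell_q(K_n)$ over the indices lying over the segment. By Lemma 4.1, $\Phi_n\le C$. By (G1), the remaining indices contribute at most
$$o(|\Gamma_n|)\sum_{t\ge1}t^{-\tau}+C|\Gamma_n|\sum_{t>r_n}t^{-\tau}=o(|\Gamma_n|).$$
The same count gives $\hat d_n-d_n=(\omega s+o(1))|\Gamma_n|$.

Suppose that $(p_n,l)$ is regular and $p_n/n\to x$. Use (7) for each of the two orderings, Lemma 3.5(a), and Fatou's lemma with the summable upper bound $Ct^{-\tau}$. Step 3 then gives
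$$\limsup\Phi_n(p_n,l)\le\Phi(x,l).$$

The uniform measures on the rescaled regular pairs also converge to $\gamma$. By Skorokhod's representation theorem, they are the laws of almost surely convergent random variables. A second application of Fatou's lemma shows that the mean of $\Phi_n$ has upper limit at most $\int\Phi\,d\gamma$. In view of (4), the functions $v_n(w)=|\Gamma_n|^{-1}\log|\det(I-wT_{\star,n})|$ satisfy
$$\limsup v_n(w)\le v(w):=b_\star\log|1+w|+\iint\sum_k\log|1-w_\star\rho_k^2|\,d\theta'\,d\gamma.$$

**Step 5: conclusion.** By (10), $v$ is subharmonic on $\mathbb C$ and harmonic off $\Sigma$. By (3), (4), (G1) and Lemma 4.1, the $v_n$ are uniformly bounded above on each circle centered at 0 of radius greater than 1, and hence inside it. Since $v_n(0)=v(0)=0$, Lemma 3.4 applies.

The measure $\Delta v_n/2\pi$ gives mass $1/|\Gamma_n|$ to the reciprocal of each nonzero eigenvalue of $T_{\star,n}$. The measure $\Delta v/2\pi$ is the sum of a mass $b_\star$ at $-1$ and the integral of the counting measures of the roots of $w_\star\rho_k^2=1$.

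The function $F(1/w)$ is bounded and has bounded support. It is continuous except possibly at 0, near which $\Delta v$ vanishes. Integrating it against these measures proves the theorem. ∎

### 4.3 The borderline one-level case

The only elliptic case left out above is $d=1$, $\beta=1+2m$, where $\tau=1$. The scale can then be different, because every dyadic range of distances from the interface may contribute the same amount.

**Theorem 4.3.** *Let $d=s=1$, $0<m<1$ and $A_n=T_n(f)$. Assume that $f$ is continuous, $2\pi$-periodic and positive for $0<|\theta|\le\pi$, with*
$$\lim_{\theta\to0}f(\theta)/|\theta|^{2m}=1,\qquad f_k=O(|k|^{-1-2m}).$$
*Let the subdomains be as in Section 2, with all lengths at most $H_n^{1+o(1)}$. Then, for each of the four methods and every test function $F$,*
$$\lim_{n\to\infty}\frac1{(\nu_n-1)\log H_n}\sum_{j=1}^nF\big(\lambda_j(T_{\star,n})\big)=\frac1{2\pi}\int_{\mathbb R}F_\star(\rho(\xi))\,d\xi,\qquad \rho(\xi)=\frac{\sin\pi m}{\cosh\pi\xi}.$$

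*Proof.* The sequence is elliptic, with $g=f$ and $\tau=1$. Fix $w\notin\Sigma=\mathbb R\setminus(-1,1)$. Choose interface points $p=p(n)$ and integers $r=r(n)$ with $r\to\infty$ and $r/H_n\to0$. We claim that
$$\limsup_n{\sum_q}'\ell_q(K_n)\le\frac{\log2}{2\pi}\int_{\mathbb R}\log|1-w_\star\rho(\xi)^2|\,d\xi,\tag{11}$$
where the sum is over the indices lying over the points $p+t$ with $r<\max(t,1-t)\le2r$. We may assume that the two adjacent subdomains $\pm$ come in a fixed order.

**Step 1: rescaling.** Identify the basis vector $(\pm,p+t)$ with $r^{1/2}\mathbf 1_{((t-1)/r,\,t/r]}$ in one of two copies of $L^2(\mathbb R)$. The indices of the other subdomains are kept in a third summand, where they escape to infinity. Extend all operators by zero. Then $U[w]$ and its adjoint tend to zero strongly. All our operators tend to zero strongly on the orthogonal complement of $L^2(\mathbb R_-)\oplus L^2(\mathbb R_+)$.

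Let $\mathcal E_n$ be the orthogonal projection onto the step functions. Let $\mathcal D_n$ be the Fourier multiplier $r^{2m}f(\xi/r)$; it commutes with $\mathcal E_n$. Let $\alpha_n$ be the step function $(\delta_{p+t}/r)^m$. It tends to $|x|^m$ locally uniformly and is at most $(|x|+2)^m$. On step functions over $\Lambda_n$, we have $W^{-1}A_nW^{-1}=\alpha_n\mathcal D_n\alpha_n$.

For $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, put $\psi_n=\alpha_n^{-1}\mathcal E_n(|x|^m\psi)$. Then, in $L^2(\mathbb R)$,
$$\psi_n\to\psi,\qquad W^{-1}A_nW^{-1}\psi_n\to\mathcal N\psi,\qquad \mathcal N:=|x|^m(-\partial_x^2)^m|x|^m.\tag{12}$$
Indeed, $r^{2m}f(\xi/r)$ tends to $|\xi|^{2m}$ and is at most $C|\xi|^{2m}$, which gives local convergence. The decay of $f_k$ gives the uniform tail bound $C|x|^{-1-m}$.

**Step 2: the limit operator.** The Fourier transform of the homogeneous distribution $x_+^a$ gives the classical formula
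$$(-\partial_x^2)^mx_+^a=\frac{\Gamma(a+1)\Gamma(2m-a)}{\pi}\,|x|^{a-2m}\times\begin{cases}\sin\pi(m-a),&x>0,\\-\sin\pi m,&x<0,\end{cases}$$
for $-1<\operatorname{Re}a<2m$, where $\Gamma$ is Euler's function. Take $a=m-\frac12+\mathrm i\xi$. The Mellin transform on $L^2(\mathbb R_-)\oplus L^2(\mathbb R_+)$ then turns $\mathcal N$ into multiplication by
$$\frac{|\Gamma(m+\frac12+\mathrm i\xi)|^2}{\pi}\begin{bmatrix}\cosh\pi\xi&-\sin\pi m\\-\sin\pi m&\cosh\pi\xi\end{bmatrix}.$$
Let $\mathcal N_0$ be the diagonal part of $\mathcal N$, and $V$ its off-diagonal part.

Apply (12) to functions supported on one half-line, and use the bounds of Lemma 4.1. Restricting (12) to the other subdomains shows that $V_n[w]\to V[w]$ strongly, together with the adjoints. Restricting it to the same subdomain gives $G_n^{-1}\psi_n\to\mathcal N_0\psi$, so $G_n\mathcal N_0\psi\to\psi$.

The multiplier of $\mathcal N_0$ is comparable to $(1+|\xi|)^{2m}$, so the functions $\mathcal N_0\psi$ are dense. Thus $G_n\to\mathcal N_0^{-1}$ strongly. Hence $K_n\to K$ and $K_n^*\to K^*$ strongly, where $K$ has the Mellin multiplier
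$$k(\xi)=-\rho(\xi)\begin{bmatrix}0&1\\1&0\end{bmatrix}[w].$$

**Step 3: Hilbert–Schmidt convergence.** Let $\chi$ be the restriction to $1<\pm x<2$ in the copy $\pm$. We show that $\|(K_n-K)\chi\|_2\to0$. For large $n$ we have $K_n\chi=G_nV_n[w]\chi$.

A point of another subdomain, at position $p+t$, has distance at least $c(r+|t|)$ from the columns selected by $\chi$. By (5), the entries of $V_n[w]\chi$ in a row over $p+t$ are therefore at most $Cr^m(r+|t|)^{-1-m}$. So $\|V_n[w]\chi\|_2\le C$. Moreover, given $\varepsilon>0$, the restriction $\chi'$ to a suitable compact subset of $\mathbb R\setminus\{0\}$ in both copies satisfies
$$\limsup\|(I-\chi')V_n[w]\chi\|_2\le\varepsilon.$$

If $\|y\|\le1$, each of the components $\pm$ of $G_ny$ has the form $\alpha_n^{-1}u$. Here $u$ is a step function, bounded in $L^2_{\rm loc}$, with $\langle u,\mathcal D_nu\rangle\le\langle y,G_ny\rangle\le C$. The inequality $|e^{\mathrm ik\theta}-1|^2\le C|k|^{2m}f(\theta)$ gives
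$$\|u(\cdot+h)-u\|\le C(|h|+1/r)^m.$$
By the Kolmogorov–Riesz theorem, the images of the unit ball under all the operators $\chi'G_n$ lie in one compact set. Taking adjoints, we find an orthogonal projection $\Pi$ of finite rank with $\sup_n\|G_n\chi'(I-\Pi)\|\le\varepsilon$.

For large $n$, therefore, $K_n\chi$ is within $C\varepsilon$ of $G_n\chi'\Pi V_n[w]\chi$ in the norm $\|\cdot\|_2$. The latter sequence converges in this norm, by Step 2. As $\varepsilon$ is arbitrary, $K_n\chi$ converges in $\|\cdot\|_2$, necessarily to $K\chi$.

**Step 4: conclusion.** By (2), the sum in (11) equals
$$\tfrac12\|K_n\chi\|_2^2-\tfrac12\operatorname{tr}\big(\chi\,\eta(S_n)\chi\big).$$
By Step 3, Lemma 3.5(a) and Fatou's lemma, its upper limit is at most the same expression for $K$. A nonnegative operator with Mellin multiplier $b(\xi)$, compressed by $\chi$, has trace $\frac{\log2}{2\pi}\int\operatorname{tr}b(\xi)\,d\xi$. Since $\operatorname{tr}k=0$ and $\det(I+k)=1-w_\star\rho^2$, we obtain (11).

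The choices of $p$ and $r$ were arbitrary. So (11) holds uniformly over the $\nu_n-1$ interface points and the powers of two $r\in[\log H_n,\,H_n/\log H_n]$. There are $(1+o(1))\log H_n/\log 2$ such powers, and the corresponding index sets are disjoint.

The remaining indices have $\delta_j\le2\log H_n$ or $H_n/\log H_n\le\delta_j\le H_n^{1+o(1)}$. By (G1) and Lemma 4.1, they contribute at most $o((\nu_n-1)\log H_n)$. Now (3) and (4) give
$$\limsup\frac{\log|\det(I-wT_{\star,n})|}{(\nu_n-1)\log H_n}\le\frac1{2\pi}\int_{\mathbb R}\log|1-w_\star\rho(\xi)^2|\,d\xi.$$
Step 5 of the preceding proof applies with this normalization. ∎

### 4.4 Eigenvalues of the preconditioners

For non-Hermitian matrices, a GLT symbol does not determine the eigenvalue distribution. The figures of [1] show that the eigenvalues of the non-Hermitian Schwarz preconditioners nevertheless follow $\kappa$. The weighted estimates explain this.

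**Theorem 4.4.** *Let $\{A_n\}_n$ be elliptic, let the subdomains be as in Section 2, and suppose that $P_{\star,n}$ exists. Then $\{P_{\star,n}\}_n\sim_{\rm GLT}\kappa$. Moreover, $\{P_{\star,n}\}_n\sim_\lambda\kappa$ for BAS, BRAS and BMS, and also for BRMS if $\nu_n$ is bounded.*

*Proof.* Let $J$ embed the vectors on $\Lambda_n$ into $\ell^2(E)$ through the indices $(i,j)$ with $j\in Q_i$. Then $XJ=J^*R=I$. The matrix $P^0=J^*(\mathcal A+\mathcal L)J$ is the block diagonal, or block lower triangular, part of $A_n$ with respect to the boxes $Q_i$. By Lemma 2.1,
$$M_{\star,n}P^0-I=X(\mathcal A+\mathcal L)^{-1}(RJ^*-I)(\mathcal A+\mathcal L)J.$$
Since $RJ^*-I$ vanishes on the range of $R$, we get $\operatorname{rank}(P_{\star,n}-P^0)\le\hat d_n-d_n$. By (A1), (G1) and (G3),
$$\|P^0-A_n\|_2^2+\|\mathcal L\|_2^2\le C|\Gamma_n|\sum_{t\ge1}t^{d-2\beta}\le C|\Gamma_n|.\tag{13}$$
This proves the GLT statement. It also shows, by interlacing with $J^*\mathcal AJ$, that $\{\mathcal A\}_n\sim_\lambda\kappa$.

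Consider the polynomial
$$\pi_n(z)=\det(\mathcal A+z+\mathcal L+zU)=\det\mathcal A\cdot\det(I+zM_{\star,n}).$$
Its zeros are the eigenvalues of $-P_{\star,n}$. Put $v_n=d_n^{-1}\log|\pi_n|$. These functions are locally uniformly bounded above, since $\mathcal A$, $\mathcal L$ and $U$ are bounded in norm. Let $v(z)$ be the mean of $s^{-1}\log|\det(\kappa+z)|$, and let $\Sigma=[-C,0]$ with $C$ large.

For $z\notin\Sigma$ we have $d_n^{-1}\log|\det(\mathcal A+z)|\to v(z)$. By (3) and (13), the trace norm of $(\mathcal A+z)^{-1}(\mathcal L+zU)$ is $O(\sqrt{d_n|\Gamma_n|})=o(d_n)$. Hence $\limsup v_n(z)\le v(z)$.

To obtain a lower bound at one point, we show that
$$\|W(\mathcal A+\mathcal L+z)^{-1}W\|\le C\qquad(z>0).\tag{14}$$
For BMS we have $\mathcal A+\mathcal L+\mathcal L^*=RA_nR^T\ge0$. So, for BMS and for the additive methods, the Hermitian part of $\mathcal A+\mathcal L+z$ is at least $\mathcal A/2\ge cW^2$. This gives (14).

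For BRMS, the matrix in (14) equals $(I+G_zV')^{-1}G_z$, where $G_z=W(\mathcal A+z)^{-1}W\le G_n$ and $V'=W^{-1}\mathcal LW^{-1}$. The entries of $V'$ obey (5), so $\|V'\|\le C$. Since $(G_zV')^{\nu}=0$, (14) holds when $\nu$ is bounded.

Finally, $\det(\mathcal A+\mathcal L+z)=\det(\mathcal A+z)$, so
$$\frac{\pi_n(z)}{\det(\mathcal A+z)}=\det\Big(I+z\,W(\mathcal A+\mathcal L+z)^{-1}W\cdot W^{-1}UW^{-1}\Big).$$
The matrix $W^{-1}UW^{-1}$ has bounded norm and rank at most $C|\Gamma_n|$. For a small fixed $z_0>0$, the right-hand side therefore has modulus at least $2^{-C|\Gamma_n|}$. Thus $v_n(z_0)\to v(z_0)$, and Lemma 3.4 concludes the proof. ∎

**Remark 4.5.** No bound better than $o(d_n)$ holds for all positive definite GLT sequences. Given $k_n=o(n)$, the matrices
$$A_n=I+\tfrac12\sum_{j\le k_n}\big(e_je_{n+1-j}^T+e_{n+1-j}e_j^T\big)$$
have symbol 1 and spectrum in $[\frac12,\frac32]$. Split the indices into two halves. For large $n$, the additive iteration operators have the eigenvalues $\pm\frac12$, and the multiplicative ones the eigenvalue $\frac14$, each $k_n$ times.

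## 5 Examples

For scalar symbols, the interface symbol is computed as in prediction theory [11].

**Proposition 5.1.** *Let $s=1$ and $f=|h|^2$, with $h$ outer. Then $\rho_k(f)$ is the $(k+\omega)$-th singular value of the Hankel matrix $[(h/\bar h)_{t+t'+1-\omega}]_{t,t'\ge0}$. If $h(z)=c\prod_{i=1}^b(1-\zeta_iz)$ with $0<|\zeta_i|\le1$, then exactly $b$ of the $\rho_k$ are nonzero, and*
$$\rho_1\cdots\rho_b=|\zeta_1\cdots\zeta_b|^{\omega+b}.$$

*Proof.* Translate so that $I_+=\{t\ge0\}$. The isometry $u\mapsto h\hat u$ maps $\mathcal V_+$ and $\mathcal V_-$ onto the spaces with orthonormal bases $(z^t)_{t\ge0}$ and $(z^{\omega-1-t'}h/\bar h)_{t'\ge0}$. The Hankel matrix consists of the inner products between these bases. The projection from $\mathcal V_+$ to $\mathcal V_-$ is $I_{\mathcal O}\oplus\Theta$, which gives the first claim.

In the polynomial case, the nonzero part of the Hankel matrix is antitriangular of order $\omega+b$. Its antidiagonal entries have modulus $|\zeta_1\cdots\zeta_b|$. ∎

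In particular, consider a scalar banded sequence whose symbol depends on the normal frequency along the interface. Then $\rho_1>0$, and the number of outliers has exact order $|\Gamma_n|$ for all four methods.

Below, an $\varepsilon$-outlier is an eigenvalue $\lambda$ of the preconditioned matrix with $|\lambda-1|>\varepsilon$, where $0<\varepsilon<1$.

### 5.1 The 1D setting

**Example 5.2 (full Toeplitz matrices).** The symbol $f=|\theta|$ of [1, Example 5.1] satisfies the assumptions of Theorem 4.3 with $m=\frac12$. Take $\nu$ equal subdomains, with $n/\nu\to\infty$. For BAS and BRAS, the number of $\varepsilon$-outliers is asymptotic to
$$\frac2{\pi^2}\operatorname{arccosh}\Big(\frac1\varepsilon\Big)\,(\nu-1)\log\frac n\nu.$$
For BMS and BRMS the constant is $\pi^{-2}\operatorname{arccosh}(\varepsilon^{-1/2})$. The number of outliers is thus unbounded even for two subdomains, and a fixed overlap does not change its leading term.

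**Example 5.3 (finite elements).** The normalized stiffness matrices of [1, Example 5.2] are elliptic, with $m=1$ and $\kappa=a(x)(2-2\cos\theta)$. Here $b=1$ and $\zeta_1=1$, so $\rho_1=1$. For fixed $\nu$, Theorem 4.2 gives the limits of all the outliers.

- For every method, $\nu-1$ outliers tend to 0.
- For BRAS, a further $\nu-1$ tend to 2. For BAS, a further $(\omega+1)(\nu-1)$ tend to 2.

This agrees with the GMRES counts $\nu$ for BMS and $2\nu-1$ for BRAS that prevail in the tables of [1] for $\nu=2,4$.

### 5.2 The 2D setting

**Example 5.4 (variable coefficient diffusion).** Discretize $-\partial_1(a_1\partial_1u)-\partial_2(a_2\partial_2u)$ by the five-point scheme, with Dirichlet conditions and continuous positive coefficients. The normalized matrices are elliptic, with $g=4-2\cos\theta_1-2\cos\theta_2$. Proposition 5.1 gives $\rho_2=0$ and
$$\rho_1(x,1,\theta_2)=e^{-(\omega+1)\mu},\qquad \sinh\frac\mu2=\sqrt{\frac{a_2(x)}{a_1(x)}}\,\Big|\sin\frac{\theta_2}2\Big|,$$
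with the symmetric formula for $l=2$. This is the classical Fourier convergence factor with coefficients frozen at $x$.

Suppose that $a_1=a_2$, and put
$$N(\varepsilon)=\frac2\pi\arcsin\min\Big\{1,\ \sinh\frac{\log(1/\varepsilon)}{2(\omega+1)}\Big\}.$$
For every sequence of decompositions as in Section 2, the number of $\varepsilon$-outliers divided by $|\Gamma_n|$ has the following limit.

| BAS | BRAS | BMS and BRMS |
|---|---|---|
| $\omega+2N(\varepsilon)$ | $2N(\varepsilon)$ | $N(\sqrt\varepsilon)$ |

As $\omega$ increases, this limit grows like $\omega$ for BAS and decays like $1/\omega$ for the other three methods.

## 6 Conclusions

For elliptic GLT sequences, box subdomains and fixed overlap, Theorem 4.2 replaces the $o(d_n)$ bound that follows from [1, 2, 4] by a limit law on the scale of the interface. In the borderline one-level case, Theorem 4.3 does the same for fractional Toeplitz symbols on a logarithmic scale. On these scales, restriction removes exactly the contribution of the overlap to the eigenvalue $-1$. The multiplicative methods replace each pair $\pm\rho$ by $\rho^2$, whatever the ordering.

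We have not treated growing overlaps, curved interfaces or non-Hermitian $A_n$. When the normalizing factor tends to infinity, the laws do not control individual eigenvalues, so they give no upper bound on the spectral radius.

## References

1. A. Rifqui, A. Ratnani, S. Serra-Capizzano, *Block Schwarz methods and preconditioning strategies using Generalized locally Toeplitz tools – part I*, arXiv:2602.04603.
2. A. Rifqui, A. Ratnani, S. Serra-Capizzano, *Block Schwarz methods and preconditioning strategies using Generalized locally Toeplitz tools – part II*, arXiv:2612.31702.
3. C. Garoni, S. Serra-Capizzano, *Block Jacobi/Gauss-Seidel preconditioning for GLT sequences, and GLH sequences*, arXiv:2606.01888.
4. C. Garoni, A. Rifqui, S. Serra-Capizzano, *Analysis of Block Jacobi/Gauss-Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations*, arXiv:2608.15183.
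5. G. Barbarino, C. Garoni, S. Serra-Capizzano, *Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case*, Electron. Trans. Numer. Anal. 53 (2020).
6. M. J. Gander, H. Zhang, *Schwarz methods by domain truncation*, Acta Numer. 31 (2022).
7. N. Bootland, V. Dolean, A. Kyriakis, J. Pestana, *Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices*, arXiv:2006.08801.
8. M. Griebel, P. Oswald, *On the abstract theory of additive and multiplicative Schwarz algorithms*, Numer. Math. 70 (1995).
9. P. E. Bjørstad, J. Mandel, *On the spectra of sums of orthogonal projections with applications to parallel computing*, BIT 31 (1991).
10. E. Efstathiou, M. J. Gander, *Why restricted additive Schwarz converges faster than additive Schwarz*, BIT 43 (2003).
11. N. P. Jewell, P. Bloomfield, *Canonical correlations of past and future for time series: definitions and theory*, Ann. Statist. 11 (1983).
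12. H. Widom, *A theorem on translation kernels in n dimensions*, Trans. Amer. Math. Soc. 94 (1960).
13. H. Widom, *Hankel matrices*, Trans. Amer. Math. Soc. 121 (1966).
14. H. Widom, *Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index*, Oper. Theory Adv. Appl. 48 (1990).
15. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
16. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., Amer. Math. Soc., 2005.
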